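# Representative Ranking with Overlapping Protected Attributes: Shortfall O(d) for All Groups in Almost Every Prefix

Claude

*Autonomous unpublished manuscript*

## Abstract

With one protected attribute, a pool of candidates can be ranked so that every prefix gives every group its proportional share, rounded down. We study the case where each candidate belongs to at most $d$ groups, which may overlap arbitrarily. We prove that every pool has a random ranking with the following property. For each $k$ and each $x\ge0$, with probability at least $1-e^{-x/16}$, the top $k$ results contain at least $p_a(k-x)-16d$ members of *every* group $a$, where $p_a$ is the group's share of the pool. The bound depends neither on the size of the pool nor on the number of groups.

Consequently, one fixed ranking leaves no group more than $16d+32\ln(6/\delta)$ below its share in all but a $\delta$ fraction of the prefixes. In every prefix, the same ranking leaves group $a$ at most $16d+32p_a\ln(k+1)$ below its share.

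The proof rests on a one-sided prefix version of the Beck–Fiala theorem. Nonnegative vectors of $\ell_1$ norm at most one, in any prescribed order, have random signs whose partial sums are each dominated in convex order by a vector of independent centered exponential variables. In particular, no coordinate ever falls below $-4$. Our results are existence theorems, and we do not give a polynomial-time algorithm.

## 1 Introduction

A system that ranks people is often asked to keep its results representative at every depth. Geyik, Ambler and Kenthapadi [14] formalized this by requiring that a group with desired proportion $p_a$ hold at least $\lfloor p_ak\rfloor$ of the first $k$ positions, for all $k$. They met the requirement for disjoint groups and deployed the approach in a large talent search product. They also regarded this lower quota as more important for fairness than the corresponding upper quota.

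Candidates, however, belong to several groups at once, such as a gender, an age band, a nationality and a school. The proposal in [14] is to treat every combination of values as one group. Rounding errors then add up over the combinations, and the original groups can be far below their shares (§2.1).

Discrepancy theory does better. For a single $k$, the error can be bounded in terms of the number $d$ of attributes alone [8, 16]. A ranking needs *nested* selections, and for these the general bounds grow with the pool size $n$ [4] or with the number of groups $m$ [15, 25]. For fixed $d\ge3$, we know of no earlier bound that is free of both $n$ and $m$, even for a constant fraction of the prefixes.

We obtain such a bound by using the asymmetry between the two quotas: adding a candidate to a set never lowers any group's count. Our contributions are as follows.

- **A bound for all groups at once.** Every pool has a ranking in which all groups are within $O(d+\log(1/\delta))$ of their lower quotas in all but a $\delta$ fraction of the prefixes. Groups with share at most $1/\ln(n+1)$ are within $O(d)$ in every prefix (Theorem 3.1 and Corollary 3.2).
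- **Compatibility with exact quotas.** One designated attribute can keep the exact guarantee of [14] in every prefix. The bound for the other groups then depends on the shares of that attribute's values (Theorem 3.3).
- **One-sided balancing theorems.** We prove signing and rearrangement theorems for nonnegative vectors whose constants depend on neither the dimension nor the number of vectors (Theorems 3.5 and 3.6).
- **Scores and general targets.** We round fractional shortlists without changing the score order. We also treat any desired proportions that can be met fractionally, with no loss in the total score of the selected candidates (Theorems 3.7 and 3.8).

We do not prove a bound depending only on $d$ for all groups in *all* prefixes. For large groups, a term logarithmic in $k$ remains in exceptional prefixes.

Section 2 defines our measures, and §3 gives the guarantees and the construction. Section 4 compares them with other bounds and states their limits. Related work is in §5, conclusions are in §6, and all proofs are in the appendix.

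## 2 Measuring Representation

### 2.1 Why the Cross-Product Is Not Enough

Take an even number $n$ of candidates and two attributes. The first is binary, and separates the better-scoring half from the rest. The second has $n/2$ values, each held by one candidate from each half.

Every combination of values has share $1/n$. For $0<k<n$, its lower quota is $0$ and its upper quota is $1$. The plain score order therefore satisfies all cross-product constraints. Yet at $k=n/2$, a group that makes up half of the pool has not appeared at all. So we measure representation on the overlapping groups themselves.

### 2.2 Measures

**Table 1: Notation**

| Symbol | Meaning |
|---|---|
| $n,\ m$ | Numbers of candidates and of groups |
| $v_i\in[0,1]^m$ | Membership vector of candidate $i$ |
| $d\ge1$ | Upper bound on $\sum_a v_i(a)$ for every $i$ |
| $v(R)$ | $\sum_{i\in R}v_i$, for a set $R$ of candidates |
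| $p_a$ | Share of group $a$ in the pool, $\frac1n\sum_i v_i(a)$ |
| $count_k(a)$ | Sum of $v_i(a)$ over the first $k$ candidates of a ranking |

With $d$ categorical attributes, $v_i$ is a 0/1 vector with $d$ ones. Any intersection of attributes can be included as a further attribute. Fractional entries can represent inferred memberships, in which case $count_k(a)$ is an expected count. We take the pool's own shares as the desired proportions, as in the deployment described in [14]. Other targets are treated in §3.3.

**Definition 2.1.** The *shortfall* of group $a$ at position $k$ is
$$\mathit{Shortfall}_a@k=p_ak-count_k(a).$$

**Definition 2.2.** The *lag* of a ranking at position $k$ is
$$\mathit{Lag}@k=\min\{x\ge0:\ count_k(a)\ge p_a(k-x)-16d\ \text{ for all groups }a\}.$$

The lag is one number for all groups. It says how many positions the ranking is behind schedule after each group has been allowed a slack of $16d$. For every $a$,
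$$\mathit{Shortfall}_a@k\le16d+p_a\cdot \mathit{Lag}@k. \tag{1}$$

## 3 Representative Ranking with Overlapping Groups

### 3.1 Guarantees

**Theorem 3.1.** *Every pool has a random ranking such that, for every position $k$:*

*(a) $\Pr[\mathit{Lag}@k>x]\le e^{-x/16}$ for all $x\ge0$;*

*(b) $\Pr[count_k(a)\ge p_a(k+17)+16dy]\le e^{-y}$ for each group $a$ and all $y\ge0$.*

Part (a) concerns the worst group. A tail bound for each group separately would lose a factor growing with $m$ in a union bound. Part (b) is a bound of that separate kind, and it limits over-representation.

**Corollary 3.2.** *Let $w_1,\dots,w_n\ge0$ be position weights with sum one. Every pool has a ranking such that*
$$\mathit{Lag}@k\le32\ln(k+1)\ \text{ for all }k,\qquad \sum_{k:\ \mathit{Lag}@k>x}w_k\le6e^{-x/32}\ \text{ for all }x\ge0.$$
*In particular:*

1. *For every $\delta\in(0,1)$, outside a set of positions of weight at most $\delta$, all groups have shortfall at most $16d+32\ln(6/\delta)$.*
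2. *At every position $k$, every group $a$ has shortfall at most $16d+32p_a\ln(k+1)$. This is at most $16d+32$ when $p_a\le1/\ln(k+1)$.*

With uniform weights, item 1 bounds the InfeasibleIndex measure of [14] for additively relaxed quotas. Decreasing weights can be used to stress the first pages.

A system may already enforce exact quotas for one *primary* attribute, which may itself be a cross-product. Let its values partition the pool into nonempty classes $P_1,\dots,P_r$ with shares $q_1,\dots,q_r$. A *feasible pattern* assigns a class to each of the $n$ positions so that, for all $j$ and $k$, class $j$ receives at least $\lfloor q_jk\rfloor$ of the first $k$. Such patterns exist [14, 27].

**Theorem 3.3.** *For every feasible pattern, there is a random ranking that always follows the pattern and satisfies*
$$\Pr[\mathit{Lag}@k>x]\le\sum_{j=1}^re^{-q_jx/16}\qquad\text{for all }k\text{ and all }x\ge0.$$
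*With $q=\min_jq_j$, some ranking that follows the pattern satisfies, for all $a$ and $k$,*
$$\mathit{Shortfall}_a@k\le16d+\frac{16p_a}{q}\ln\big(r(k+1)^2\big).$$

For example, gender can meet its lower quotas exactly while every group with share at most $q/\ln(r(n+1)^2)$ has shortfall at most $16d+16$ in every prefix. The proofs of these three statements are in §A.4.

### 3.2 Construction

#### 3.2.1 Domination by exponential variables

Let $E$ be a vector of independent exponential random variables of mean one, and let $\mathbf 1$ be the all-ones vector.

**Definition 3.4.** Let $b\ge0$. A finitely supported random vector $X$ is *$b$-dominated* if
$$\mathbb E f(X)\le\mathbb E f\big(b(E-\mathbf 1)\big)\qquad\text{for every convex Lipschitz function }f.$$

Every coordinate of $b(E-\mathbf 1)$ is at least $-b$. A $b$-dominated vector inherits this floor with probability one, in all coordinates at once. It also has mean zero and exponential upper tails (Lemma A.1).

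#### 3.2.2 Splitting an ordered list

**Theorem 3.5.** *Let $u_1,\dots,u_n$ be vectors with nonnegative entries and $\|u_i\|_1\le D$, where $D>0$. There are random signs $\varepsilon_1,\dots,\varepsilon_n\in\{-1,1\}$ such that $\sum_{i\le t}\varepsilon_iu_i$ is $4D$-dominated for every $t$.*

The floor $-4D$ alone could be met by making all signs positive. The theorem says that the floor is compatible with upper tails of the same scale.

The proof (§A.2) uses a version for functions of Banaszczyk's transform of convex bodies [3]:
$$(T_uF)(y)=\min_{|c|\le2}\ \max\{F(y+(c-1)u),\ F(y+(c+1)u)\}. \tag{2}$$
The key step is that $T_u$ never increases the expectation of a convex function under the law of $4D(E-\mathbf 1)$. This law has a hard boundary. However, a line in a nonnegative direction never leaves the support after entering it. Along every such line the conditional law is again exponential, with enough spread to pay for the rounding.

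**Algorithm 1: Signs for given convex costs $f_1,\dots,f_n$**

1. Set $F_n=f_n$ and $f_0=0$.
2. For $t=n,\dots,1$, set $F_{t-1}=f_{t-1}+T_{u_t}F_t$.
3. Set $S_0=0$. For $t=1,\dots,n$, choose $\varepsilon_t\in\{-1,1\}$ to minimize $F_t(S_{t-1}+\varepsilon_tu_t)$, and set $S_t=S_{t-1}+\varepsilon_tu_t$.

A separation argument then gives one distribution on signs that serves all convex costs.

#### 3.2.3 From splits to nested sets

Plain recursive halving adds one error term for each of $\log n$ levels. Following the idea of Chobanyan's transference argument [11], we instead build the first half of a new order by thinning an entire old order. This halves the old error.

**Algorithm 2: Chain$(I,L)$, which returns nested sets $R_t\subseteq I$ for $t\in\{0,2^{-L},\dots,1\}$**

1. If $L=0$, return $R_0=\emptyset$ and $R_1=I$.
2. Draw $Q=\text{Chain}(I,L-1)$. List $I$ so that every $Q_s$ is an initial segment.
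3. Draw signs for this list from Theorem 3.5. Let $I_+$ and $I_-$ be the two sign classes.
4. Draw $Q'=\text{Chain}(I_-,L-1)$.
5. Return $R_t=Q_{2t}\cap I_+$ for $t\le\frac12$, and $R_t=I_+\cup Q'_{2t-1}$ for $t\ge\frac12$.

**Theorem 3.6.** *Let $(u_i)_{i\in I}$ be finitely many nonnegative vectors with $\|u_i\|_1\le D$. For every $L\ge0$, Algorithm 2 returns a random increasing chain from $R_0=\emptyset$ to $R_1=I$ such that $u(R_t)-t\,u(I)$ is $4D(1+t)$-dominated for every $t\in\{0,2^{-L},\dots,1\}$.*

The proof is in §A.3.

#### 3.2.4 From nested sets to a ranking

We append one coordinate that counts candidates, and rank the candidates in their order of entry into the chain. With probability one, $R_t$ contains a fraction $t$ of every group, up to $O(d)$. The only remaining risk is that $R_t$ is too large to fit into the top $k$. This event involves a single coordinate, so no union bound over groups is needed.

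### 3.3 Scores and Other Desired Proportions

Candidates with the same membership vector (and the same primary class) are interchangeable, so they can always be shown in score order. The next result keeps the entire input order.

**Theorem 3.7.** *List the candidates in any fixed order, and let $x_1,\dots,x_n\in[0,1]$. There is a random $z\in\{0,1\}^n$ with $\mathbb Ez_i=x_i$ for all $i$ such that:*

*(a) with probability one, $\sum_{i\le t}z_iv_i(a)\ge\sum_{i\le t}x_iv_i(a)-8d$ for all $t$ and all $a$;*

*(b) $\Pr\big[\sum_{i\le t}z_i\ge\sum_{i\le t}x_i+y\big]\le e^{-y/8}$ for each $t$ and all $y\ge0$.*

Now suppose that only $K$ results are shown, and that the desired proportions $\hat p_a\in[0,1]$ come from another source, such as a baseline population.

**Theorem 3.8.** *Suppose that memberships are 0/1 and that candidate $i$ has score $s_i$. Let $K$ be a positive integer. Suppose that $x\in[0,1]^n$ satisfies $\sum_ix_i=K$ and $\sum_ix_iv_i(a)\ge\lfloor\hat p_aK\rfloor$ for all $a$. Then there is a set of $K$ candidates with total score at least $\sum_is_ix_i$, and a random ranking of this set, such that for every $k\le K$ and $y\ge0$,*
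$$\Pr\big[count_k(a)\ge\hat p_a(k-y)-18d-1\ \text{ for all }a\big]\ge1-e^{-y/16}.$$

Any list of length $K$ that meets the lower quotas at position $K$ gives such an $x$. Choosing the best $x$ therefore matches the total score of every such list. The proofs are in §A.5 and §A.6.

## 4 Evaluation of the Guarantees

### 4.1 Comparison with Known Bounds

Table 2 lists the shortfall bounds for 0/1 memberships that follow from earlier work and from ours.

**Table 2: Upper bounds on $\mathit{Shortfall}_a@k$, each valid for all groups simultaneously**

| Method | Bound | Positions |
|---|---|---|
| Cross-product [14] | Number of combinations inside group $a$ | All |
| Argument of Grinberg and Sevastyanov [15] | $p_am$ | All |
| Announced Euclidean Steinitz bound [25] | $O(\sqrt{dm})$ | All |
| Banaszczyk [4], with [11] | $O(\sqrt{d\log n})$ | All |
| Komlós theorem [16, 17] | $O(\sqrt d)$ | One prescribed position |
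| Corollary 3.2 | $16d+32\ln(6/\delta)$ | All but a $\delta$ fraction |
| Corollary 3.2, same ranking | $16d+32p_a\ln(k+1)$ | All |

Some dependence on $d$ is necessary, even if half of the positions are exempt. The example is the standard Hadamard one (§A.7).

**Proposition 4.1.** *Let $d+1\ge4$ be a power of two. There is a pool with $d$ binary attributes in which every ranking has, at more than half of the positions, a group with shortfall at least $\sqrt d/5$.*

So for fixed $\delta\le\frac12$, the best worst-case shortfall achievable on all but a $\delta$ fraction of the prefixes lies between $\Omega(\sqrt d)$ and $O(d)$.

### 4.2 Limits

**Large groups in exceptional prefixes.** For a group of constant share, our bound for all prefixes is $O(d+\log k)$. This can be weaker than $O(\sqrt{d\log n})$. Theorem 3.3 removes the logarithm only for the primary attribute.

**Upper quotas.** Theorem 3.1(b) controls one group at a time. Reversing the random ranking gives, for each $k$ and with probability at least $1-e^{-x/16}$, the bound $count_k(a)\le p_a(k+x)+16d$ for all $a$. We do not obtain both simultaneous bounds in one ranking.

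**Computation and utility.** Algorithm 1 looks ahead over the whole list through nested minimizations, and we do not know how to run it in polynomial time. Theorem 3.8 concerns the total score of the $K$ results. It makes no claim about position-discounted utility.

## 5 Related Work

Prefix quotas for disjoint groups go back to the quota method of Balinski and Young [2] and to Tijdeman's chairman assignment problem [27]. They appear in fair ranking in [10, 14, 28]. Celis, Straszak and Vishnoi [10] allow overlapping groups and general constraints. They show that feasibility is NP-hard with three groups per item. For upper quotas under an abundance assumption, they give an approximation that may violate the quotas by a factor of two. Lang and Skowron [21] study proportionality with several attributes for a committee of one size.

Beck and Fiala [8] proved that vectors of bounded $\ell_1$ norm have a signed sum of bounded maximum norm. Guo, Fang and Lu [16] extended this to the $\ell_2$ norm, proving the Komlós conjecture; see also [17]. These theorems control only the final sum. Kintali [18] showed that the $\ell_2$ statement fails for prefixes. The two-sided prefix question for the $\ell_1$ norm was studied by Bansal, Rohwedder and Svensson [6]. The best published bound independent of the dimension is Banaszczyk's $O(\sqrt{\log n})$ [4]; see [9]. Theorem 3.5 gives a constant on one side, for nonnegative vectors, with exponential tails on the other. Altschuler and Tikhomirov [1] obtain two-sided prefix discrepancy $O(\sqrt d)$ once $d$ is slightly larger than $\log n$. Our results are therefore of most interest for small $d$, which is the usual case for protected attributes.

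Several parts of our proof are borrowed. The transform (2) and the backward induction come from Banaszczyk [3]. Passing from existence statements to one distribution by separation appears in [12, 19], and Kulkarni, Reis and Rothvoss [19] obtain signs with subgaussian partial sums. Ercan [13] develops vector balancing in convex order. Balancing by means of a preserved reference measure appears in [1, 22, 26]. Algorithm 2 adapts Chobanyan's argument [11], which is presented in [5]. Theorem 3.7 uses the digit-by-digit rounding of Lovász, Spencer and Vesztergombi [23], and Theorem 3.8 uses the rounding of [8]; see [7, 20, 24] for background. The new elements are the one-sided exponential reference law, the inequality of Lemma A.2, and a rearrangement recursion that never negates an error vector and so preserves one-sided bounds.

## 6 Conclusion

Lower quotas for arbitrarily many overlapping groups can be met together, up to a slack of $16d$ and a common lag. The lag is bounded in all but a small fraction of the prefixes and is at most logarithmic in the rest.

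Three questions remain. The first is whether the lag can be bounded at every position by a function of $d$. The second is whether the slack can be reduced to $O(\sqrt d)$. The third is whether such rankings can be found in polynomial time, which a deployed system would require.

## References

[1] D. J. Altschuler and K. Tikhomirov. Online Beck–Fiala down to logarithmic sparsity. arXiv:2607.14238, 2026.

[2] M. L. Balinski and H. P. Young. The quota method of apportionment. *American Mathematical Monthly*, 82, 1975.

[3] W. Banaszczyk. Balancing vectors and Gaussian measures of n-dimensional convex bodies. *Random Structures & Algorithms*, 12(4), 1998.

[4] W. Banaszczyk. On series of signed vectors and their rearrangements. *Random Structures & Algorithms*, 40(3), 2012.

[5] N. Bansal and A. Nikolov. Discrepancy theory: An algorithmic and geometric perspective. arXiv:2608.00140, 2026.

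[6] N. Bansal, L. Rohwedder, and O. Svensson. Flow time scheduling and prefix Beck–Fiala. In *STOC*, 2022.

[7] I. Bárány. On the power of linear dependencies. In *Building Bridges*, Springer, 2008.

[8] J. Beck and T. Fiala. "Integer-making" theorems. *Discrete Applied Mathematics*, 3(1), 1981.

[9] K. Bérczi, S. Liu, V. Reis, and J. Tarnawski. Weighted equitability and matroid-constrained discrepancy. arXiv:2608.13983, 2026.

[10] L. E. Celis, D. Straszak, and N. K. Vishnoi. Ranking with fairness constraints. In *ICALP*, 2018.

[11] S. Chobanyan. Convergence a.s. of rearranged random series in Banach space and associated inequalities. In *Probability in Banach Spaces 9*, 1994.

[12] D. Dadush, S. Garg, S. Lovett, and A. Nikolov. Towards a constructive version of Banaszczyk's vector balancing theorem. *Theory of Computing*, 15, 2019.

[13] E. Ercan. Vector balancing in convex order. arXiv:2609.38228, 2026.

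[14] S. C. Geyik, S. Ambler, and K. Kenthapadi. Fairness-aware ranking in search & recommendation systems with application to LinkedIn Talent Search. In *KDD*, 2019.

[15] V. S. Grinberg and S. V. Sevastyanov. Value of the Steinitz constant. *Functional Analysis and Its Applications*, 14, 1980.

[16] S. Guo, E. X. Fang, and J. Lu. Vector balancing via directional total variation. arXiv:2609.11189, 2026.

[17] S. R. Karingula and S. Lovett. An elementary proof of the Komlós conjecture. arXiv:2609.20979, 2026.

[18] S. Kintali. On the fixed-order strong Komlós conjecture. Manuscript, 2026.

[19] J. Kulkarni, V. Reis, and T. Rothvoss. Optimal online discrepancy minimization. In *STOC*, 2024.

[20] L. C. Lau, R. Ravi, and M. Singh. *Iterative Methods in Combinatorial Optimization*. Cambridge University Press, 2011.

[21] J. Lang and P. Skowron. Multi-attribute proportional representation. arXiv:1509.03389, 2015.

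[22] Y. P. Liu, A. Sah, and M. Sawhney. A Gaussian fixed point random walk. In *ITCS*, 2022.

[23] L. Lovász, J. Spencer, and K. Vesztergombi. Discrepancy of set-systems and matrices. *European Journal of Combinatorics*, 7, 1986.

[24] J. Matoušek. *Geometric Discrepancy*. Springer, 1999.

[25] OpenAI. The Euclidean Steinitz–Bergström theorem. Preprint, github.com/openai/math, 2026.

[26] G. Smirnov and R. Vershynin. Discrepancy and Fisher information. arXiv:2605.13107, 2026.

[27] R. Tijdeman. The chairman assignment problem. *Discrete Mathematics*, 32, 1980.

[28] M. Zehlike, F. Bonchi, C. Castillo, S. Hajian, M. Megahed, and R. Baeza-Yates. FA\*IR: A fair top-k ranking algorithm. In *CIKM*, 2017.

## A Appendix

### A.1 Properties of Domination

**Lemma A.1.** *Let $X$ be $b$-dominated and $X'$ be $b'$-dominated, with $b,b'>0$ and any joint law.*

1. *For $c\ge0$, $cX$ is $cb$-dominated. A finite mixture of $b$-dominated laws is $b$-dominated.*
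2. *$X+X'$ is $(b+b')$-dominated. Also, $X$ is $b''$-dominated for every $b''\ge b$.*
3. *$\mathbb EX=0$, and with probability one $X(a)\ge-b$ for all $a$.*
4. *$\Pr[X(a)\ge by]\le e^{-y}$ for each $a$ and all $y\ge0$.*

*Proof.* Item 1 follows from the definition.

For item 2, put $B=b+b'$. By convexity,
$$f(X+X')\le\frac bBf\Big(\frac BbX\Big)+\frac{b'}Bf\Big(\frac B{b'}X'\Big).$$
Both arguments on the right are $B$-dominated, so we may take expectations. The zero vector is $b'$-dominated for every $b'$, by Jensen's inequality. This gives the second claim.

For item 3, use the test functions $\xi\mapsto\pm\xi(a)$ and $\xi\mapsto(-b-\xi(a))_+$. Each has expectation zero under $b(E-\mathbf 1)$.

For item 4, use $f(\xi)=(\xi(a)/b+1-y)_+$. It is nonnegative, and it is at least one when $\xi(a)\ge by$. Its expectation under $b(E-\mathbf 1)$ is $\mathbb E(E(a)-y)_+=e^{-y}$. ∎

### A.2 Proof of Theorem 3.5

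We begin in one dimension. For $h:\mathbb R\to\mathbb R$, write
$$Th(s)=\min_{|c|\le2}\max\{h(s+c-1),\ h(s+c+1)\}.$$

**Lemma A.2.** *Let $h$ be convex and Lipschitz, and let $Z$ be exponential with mean $\lambda\ge4$. Then $\mathbb E\,Th(Z)\le\mathbb E\,h(Z)$.*

*Proof.* The function $g(s)=h(s)-h(s-2)$ is continuous and nondecreasing. If $g\ge0$ everywhere, the choice $c=-1$ gives $Th\le h$. If $g\le0$ everywhere, the choice $c=1$ gives $Th\le h$.

Otherwise there is $\rho$ with $h(\rho-2)=h(\rho)$. Let $\alpha$ be the right derivative of $h$ at $\rho$. By convexity, $\alpha\ge0$ and $h(s)\ge h(\rho)+\alpha(s-\rho)$ for all $s$. We distinguish three ranges of $s$.

**Case 1: $s<\rho-2$.** Take $c=1$. Since $g(s+2)\le g(\rho)=0$, we get $Th(s)\le h(s)$.

**Case 2: $\rho-2\le s\le\rho+1$.** Take $c=\rho-1-s\in[-2,1]$. Then
$$Th(s)\le h(\rho)\le h(s)-\alpha(s-\rho).$$

**Case 3: $s>\rho+1$.** Take $c=-2$. Since $g(s-1)\ge0$, and the slope of $h$ to the right of $\rho$ is at least $\alpha$,
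$$Th(s)\le h(s-1)\le h(s)-\alpha.$$

Together, the cases give $Th(s)-h(s)\le\alpha\,\theta(s-\rho)$, where
$$\theta(w)=\begin{cases}0,&w<-2,\\-\min\{w,1\},&w\ge-2.\end{cases}$$
It remains to show that $\mathbb E\,\theta(Z-\rho)\le0$.

If $\rho\le0$, then $Z-\rho\ge0$, so $\theta(Z-\rho)\le0$. If $\rho>0$, the density of $Z$ at $\rho+w$ is at most $\lambda^{-1}e^{-\rho/\lambda}e^{-w/\lambda}$, with equality for $w\ge0$. Hence
$$\lambda e^{\rho/\lambda}\,\mathbb E\,\theta(Z-\rho)\le\int_0^2we^{w/\lambda}\,dw-\int_0^\infty\min\{w,1\}e^{-w/\lambda}\,dw.$$
The first integral is at most $2e^{1/2}<3.3$. The second equals $\lambda-\int_0^1(1-w)e^{-w/\lambda}dw$, which is at least $\lambda-\frac12\ge3.5$. ∎

Put $\beta=4D$ and $W=\beta(E-\mathbf 1)$.

**Lemma A.3.** *Let $F$ be convex and Lipschitz, and let $u\ge0$ satisfy $\|u\|_1\le D$. Then:*

1. *$T_uF$ is convex and Lipschitz;*
2. *$\min\{F(y-u),F(y+u)\}\le T_uF(y)$ for every $y$;*
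3. *$\mathbb E\,T_uF(W)\le\mathbb E\,F(W)$.*

*Proof.* The maximum in (2) is jointly convex in $(y,c)$, so its minimum over $c\in[-2,2]$ is convex in $y$. Translations, maxima and minima preserve a common Lipschitz constant. This proves item 1.

For $|c|\le2$, the interval $[c-1,c+1]$ contains $-1$ or $1$. A convex function on an interval is bounded by its larger endpoint value. This proves item 2.

Item 3 is trivial for $u=0$. Otherwise let $Y=\beta E$, and define
$$Z=\min_{a:\,u(a)>0}\frac{Y(a)}{u(a)},\qquad B=Y-Zu.$$
Since $u\ge0$, for every $z\ge0$ we have
$$\Pr[Z>z]=\prod_ae^{-zu(a)/\beta}=e^{-z\|u\|_1/\beta}.$$
So $Z$ is exponential with mean $\beta/\|u\|_1\ge4$.

Conditionally on $Z>z$, the vector $Y-zu$ has the law of $Y$, by memorylessness in each coordinate. Replacing $Y$ by $Y-zu$ does not change $B$. Thus the law of $B$ given $Z>z$ does not depend on $z$, and $B$ is independent of $Z$.

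Condition on $B$, and put $h(s)=F(B-\beta\mathbf 1+su)$. Then $F(W)=h(Z)$ and $T_uF(W)=Th(Z)$. Apply Lemma A.2 and average over $B$. ∎

*Proof of Theorem 3.5.* Let $f_1,\dots,f_n$ be convex and Lipschitz, and run Algorithm 1. By Lemma A.3(1), every $F_t$ is convex and Lipschitz. By Lemma A.3(2),
$$F_t(S_t)\le T_{u_t}F_t(S_{t-1})=F_{t-1}(S_{t-1})-f_{t-1}(S_{t-1}).$$
Summing over $t$, and using $F_n=f_n$ and $f_0=0$, gives $\sum_{t=1}^nf_t(S_t)\le F_0(0)$.

Since $\mathbb EW=0$, Jensen's inequality gives $F_0(0)\le\mathbb EF_0(W)$. By Lemma A.3(3),
$$\mathbb EF_{t-1}(W)\le\mathbb Ef_{t-1}(W)+\mathbb EF_t(W).$$
Therefore the chosen signs satisfy
$$\sum_{t=1}^nf_t(S_t)\le\sum_{t=1}^n\mathbb Ef_t(W). \tag{3}$$

For any sign vector $\varepsilon$, write $S_t(\varepsilon)=\sum_{i\le t}\varepsilon_iu_i$. Each tuple $f=(f_1,\dots,f_n)$ defines a vector $\gamma_f\in\mathbb R^{\{-1,1\}^n}$ by
$$\gamma_f(\varepsilon)=\sum_{t=1}^n\big(f_t(S_t(\varepsilon))-\mathbb Ef_t(W)\big).$$
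These vectors form a convex set. By (3), this set is disjoint from the open positive orthant.

By separation in finite dimension, there is $\pi\ne0$ with $\langle\pi,\gamma_f\rangle\le\langle\pi,o\rangle$ for all $f$ and all $o$ in that orthant. The right side is bounded below over the orthant only if $\pi\ge0$, and its infimum is then zero. After scaling, $\pi$ is a probability distribution on sign vectors with $\langle\pi,\gamma_f\rangle\le0$ for every $f$.

Taking all but one of the $f_t$ to be zero shows that each $S_t$ is $\beta$-dominated under $\pi$. ∎

### A.3 Proof of Theorem 3.6

Put $\beta=4D$. We use induction on $L$, for all finite families at once. For $L=0$, both error vectors are zero.

Let $L\ge1$. The two formulas in step 5 agree at $t=\frac12$, where both give $I_+$. They define an increasing chain from $\emptyset$ to $I$. Write
$$e(s)=u(Q_s)-s\,u(I),\qquad e'(s)=u(Q'_s)-s\,u(I_-),\qquad\sigma(s)=\sum_{i\in Q_s}\varepsilon_iu_i.$$

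By induction, $e(s)$ is $(1+s)\beta$-dominated. The same holds for $e'(s)$ conditionally on $I_-$. Conditionally on $Q$, the vector $\sigma(s)$ is a partial sum with a fixed index, so it is $\beta$-dominated by Theorem 3.5. By Lemma A.1(1), these bounds also hold unconditionally.

**Case 1: $t\le\frac12$.** Here $u(R_t)=\frac12\big(u(Q_{2t})+\sigma(2t)\big)$, so
$$u(R_t)-t\,u(I)=\tfrac12e(2t)+\tfrac12\sigma(2t).$$
By Lemma A.1, this is dominated with parameter $\frac12(1+2t)\beta+\frac12\beta=(1+t)\beta$.

**Case 2: $t\ge\frac12$.** Put $s=2t-1$. Then $u(R_t)=u(I_+)+s\,u(I_-)+e'(s)$, and $u(I_\pm)=\frac12\big(u(I)\pm\sigma(1)\big)$. Hence
$$u(R_t)-t\,u(I)=(1-t)\,\sigma(1)+e'(2t-1).$$
This is dominated with parameter $(1-t)\beta+2t\beta=(1+t)\beta$.

In both cases all coefficients are nonnegative, as Lemma A.1 requires. ∎

### A.4 Proofs of Theorem 3.3, Theorem 3.1 and Corollary 3.2

*Proof of Theorem 3.3.* For $i\in P_j$, let $u_i=(v_i,\ d\,\mathbf e_j)\in\mathbb R^{m+r}$, where $\mathbf e_j$ is the $j$th unit vector of $\mathbb R^r$. Then $u_i\ge0$ and $\|u_i\|_1\le2d$. Apply Theorem 3.6 with $D=2d$ and $2^L\ge n^2$. Every error vector is $16d$-dominated. By Lemma A.1(3), with probability one,
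$$v(R_t)(a)\ge tn\,p_a-16d\qquad\text{for all }a\text{ and all grid points }t. \tag{4}$$
By Lemma A.1(4), for each $j$, each grid point $t$ and all $y\ge0$,
$$\Pr\big[\,|R_t\cap P_j|-tn\,q_j\ge y\,\big]\le e^{-y/16}. \tag{5}$$

Let $c_j(k)$ be the number of the first $k$ positions that the pattern gives to class $j$. Feasibility at $k=n$ forces $c_j(n)=|P_j|$. Fill the positions of class $j$ with the members of $P_j$ in their order of entry into the chain, breaking ties arbitrarily.

Fix $k$ and $x$. The lag is at most $k$, so we may assume $0\le x<k$. Let $t$ be the smallest grid point with $tn\ge k-x$. Then $tn\le k-x+1/n$.

Suppose that $|R_t\cap P_j|\le c_j(k)$ for all $j$. Then the top $k$ results contain $R_t$. Since memberships are nonnegative, (4) gives $count_k(a)\ge p_a(k-x)-16d$ for all $a$. That is, $\mathit{Lag}@k\le x$.

Otherwise some $j$ satisfies
$$|R_t\cap P_j|\ge\lfloor q_jk\rfloor+1\ge q_jk+1/n,$$
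where we used that $q_jk$ is a multiple of $1/n$. For this $j$,
$$|R_t\cap P_j|-tn\,q_j\ge q_jk+\tfrac1n-q_j\big(k-x+\tfrac1n\big)\ge q_jx.$$
Now (5) and a union bound over $j$ give the first claim.

For the second claim, put $x_k=(16/q)\ln(r(k+1)^2)$. Then
$$\sum_k\Pr[\mathit{Lag}@k>x_k]\le\sum_{k\ge1}(k+1)^{-2}<0.65. \tag{6}$$
So some outcome has $\mathit{Lag}@k\le x_k$ for all $k$. Apply (1). ∎

*Proof of Theorem 3.1.* Use the construction above with $r=1$. Part (a) is then the first claim of Theorem 3.3.

For part (b), note that every $R_t$ is now an initial segment of the ranking. Lemma A.1(3), applied to the last coordinate, gives $|R_t|\ge tn-16$ with probability one. Let $t$ be the smallest grid point with $tn\ge k+16$, or $t=1$ if there is none. In both cases $tn\le k+17$, and $R_t$ contains the top $k$ results. Hence
$$count_k(a)\le p_a(k+17)+\big(v(R_t)(a)-tn\,p_a\big).$$
Apply Lemma A.1(4) with $b=16d$. ∎

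*Proof of Corollary 3.2.* Draw the ranking of Theorem 3.1. By (6) with $r=q=1$, the probability that $\mathit{Lag}@k>32\ln(k+1)$ for some $k$ is less than $0.65$. Also,
$$\mathbb E\,e^{\mathit{Lag}@k/32}\le1+\int_0^\infty\tfrac1{32}e^{x/32}e^{-x/16}\,dx=2.$$
By Markov's inequality, $\sum_kw_ke^{\mathit{Lag}@k/32}>6$ has probability at most $\frac13$.

Since $0.65+\frac13<1$, some ranking avoids both events. For this ranking, the positions with lag greater than $x$ have total weight at most $6e^{-x/32}$. Items 1 and 2 follow from (1) and $p_a\le1$. ∎

### A.5 Proof of Theorem 3.7

Let $u_i=(v_i,d)$, so that $\|u_i\|_1\le2d$. We construct $z$ so that
$$X_t=\sum_{i\le t}(z_i-x_i)u_i$$
is $8d$-dominated for every $t$.

First suppose that all $x_i$ are multiples of $2^{-L}$. For $\ell=L,\dots,1$, take the coordinates whose current values are odd multiples of $2^{-\ell}$. Draw signs for them from Theorem 3.5, in the given order, and add $2^{-\ell}\varepsilon_i$ to each. All values stay in $[0,1]$ and become multiples of $2^{-(\ell-1)}$. The final vector is $z\in\{0,1\}^n$.

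Conditionally on the earlier rounds, round $\ell$ contributes a $2^{-\ell}\cdot8d$-dominated vector to $X_t$. Since $\sum_\ell2^{-\ell}<1$, Lemma A.1 shows that $X_t$ is $8d$-dominated.

For general $x$, take dyadic approximations, and pass to a subsequence along which the laws on the finite set $\{0,1\}^n$ converge. Every inequality in Definition 3.4 passes to the limit.

Part (a) is now Lemma A.1(3). Part (b) is Lemma A.1(4) for the last coordinate. Finally, $\mathbb EX_t=\mathbb EX_{t-1}=0$, and the last coordinate of their difference gives $\mathbb Ez_t=x_t$. ∎

### A.6 Proof of Theorem 3.8

We first round $x$ to a set. Suppose that the current vector has $\phi>0$ fractional coordinates. Its sum is an integer, so $\phi\ge2$. Call a group *active* if it has more than $2d$ fractional members. There are fewer than $\phi/2$ active groups.

Preserving the total sum and the sums of all active groups imposes fewer than $\phi/2+1\le\phi$ linear equations on the fractional coordinates. So some nonzero direction preserves them all. Orient it so that the score does not decrease, and move until another coordinate reaches $0$ or $1$.

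Repeating this gives a set of $K$ candidates with total score at least $\sum_is_ix_i$. A group's sum is unchanged while it is active, and changes by at most $2d$ afterwards. So the set has $n_a\ge\hat p_aK-2d-1$ members of group $a$.

Apply Theorem 3.1 to this set. For $0\le y\le k$, with probability at least $1-e^{-y/16}$, all groups satisfy
$$count_k(a)\ge\frac{n_a}K(k-y)-16d\ge\hat p_a(k-y)-18d-1.$$
For $y>k$ the claim is trivial. ∎

### A.7 Proof of Proposition 4.1

Let $n=d+1$, and let $H$ be an $n\times n$ Hadamard matrix whose first column is $\mathbf 1$. The rows are the candidates, and the other $d$ columns are the binary attributes. Every group has share $\frac12$.

Let $R$ be the top $k$ results of any ranking. By orthogonality,
$$\sum_{j=2}^n\Big(\sum_{i\in R}H_{ij}\Big)^2=nk-k^2.$$
So one value of some attribute has shortfall at least $\frac12\sqrt{k(n-k)/(n-1)}$. For $n/4\le k\le3n/4$, this is at least $\sqrt{3n}/8\ge\sqrt d/5$. There are $n/2+1$ such positions. ∎
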